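\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\title{\bf Optimal ordering of the steps in alternating\\ double splitting schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A double splitting $A=P-R+S$ gives three block steps $T$, $G$, $H$, each costing one solve with $P$. The known Alternating Double Splitting (ADS) schemes are the products $TG$ and $HT$. For a convergent double proper weak splitting, we ask which product is the fastest per solve. If $P^\dag(R+S)\ge0$, none beats $T$. We then treat the splittings $R=\theta(P-A)$ with $0<\theta<1/2$, where $P^\dag(P-A)\ge0$ has spectral radius in $(0,1)$. For these, the best convergence factor is attained by a balanced word in $G$ and $H$, by an aperiodic Sturmian sequence, or by a mirror-symmetric word containing $T$ twice, and all three cases occur. We find exactly when $HG$ is optimal in this class, and give an explicit region where $T$ is never used. For fixed $A$ and $P$, the set of $\theta$ for which no fastest ADS scheme exists is uncountable and has Hausdorff dimension zero.
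\end{abstract}

\section{Introduction}

Large sparse linear systems
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
are commonly solved by iterations that come from a splitting of $A$. In 1974, Berman and Plemmons \cite{BP} used proper splittings to compute the least-squares solution $A^\dag b$ of minimum norm. In 1993, Wo\'znicki \cite{Woz} introduced double splittings $A=P-R+S$ of non-singular matrices. Their convergence was studied by Shen and Huang \cite{SH}, and Jena \emph{et al.} \cite{JMP} obtained the rectangular form
\begin{equation}\label{double}
x^{k+1}=P^\dag Rx^k-P^\dag Sx^{k-1}+P^\dag b
\end{equation}
of the double iteration scheme. Further classes of double splittings are treated in \cite{SMM}.

Alternating iterations for single splittings were analyzed by Benzi and Szyld \cite{BS}. In 2019, Li \emph{et al.} \cite{LFZ} proposed an alternating scheme for double splittings. In 2020, Nandi \emph{et al.} \cite{NMM} attached three block matrices $T_i,G_i,H_i$ to each of two double splittings, where $T_i$ represents \eqref{double}. They studied the TG-ADS scheme $T_2G_1$, which extends that of \cite{LFZ}, and the new HT-ADS scheme $H_2T_1$. Under suitable conditions, each has spectral radius at most $\min\{\rho(T_1),\rho(T_2)\}$. However, an ADS step needs two solves while \eqref{double} needs one, and these are only two of infinitely many possible products. This leads to a question that, to our knowledge, has not been considered:
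\begin{quote}
\emph{In which order should $T$, $G$ and $H$ be applied to obtain the fastest convergence per solve, and is there always a best scheme?}
\end{quote}

Under the hypotheses of the comparisons just mentioned, the first splitting can be discarded (Remark \ref{two}). We therefore work with one convergent double proper weak splitting. If $P^\dag(R+S)\ge0$, then \eqref{double} is optimal (Theorem \ref{general}). We treat the opposite sign when $P^\dag R$ and $-P^\dag S$ are proportional or share a positive eigenvector. Our main result, Theorem \ref{main}, shows that the optimum is then attained by a periodic balanced word in $G,H$, by a Sturmian sequence, or by a word $\widetilde U\,TH\,U\,TH$, where $U$ is a word in $G,H$ and $\widetilde U$ is its reversal. Theorems \ref{noT} and \ref{HG} identify the optimum in two explicit regions, which meet at the golden section in the limit of slow convergence. Theorem \ref{exist} shows that a best scheme exists for almost all, but not all, proportional splittings.

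The best factor is the lower spectral radius \cite{Gur} of $\{T,G,H\}$. Sturmian words are known to \emph{maximize} the growth of products for certain pairs of $2\times2$ matrices; see J{\o}rgensen and Smith \cite{JS}, Bousch and Mairesse \cite{BM}, Morris and Sidorov \cite{MS}, Laskawiec \cite{Las} and Gao \cite{Gao}. A minimizing counterpart for punctured tori is due to McShane and Rivin \cite{MR}. Our treatment of the pair $\{G,H\}$ adapts these ideas. For the triple, the Sturmian description fails on an open set of parameters (Corollary \ref{mirror}), and the main new work is the control of $T$. It combines an antinorm, in the sense of \cite{GP}, with a reflection argument similar to the chessboard estimates of \cite{FILS}.

Section 2 collects the facts we need. Section 3 formulates the problem and proves the results. Section 4 gives numerical illustrations, and Section 5 concludes.

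\section{Prerequisites}

Inequalities between matrices are entrywise. We write $X^t$, $X^\dag$ and $\rho(X)$ for the transpose, the Moore--Penrose inverse and the spectral radius of $X$. Norms are maximum norms, and $e$ is a vector of ones.

\subsection{Non-negative matrices and double proper splittings}

We use the Perron--Frobenius theorem freely. If $W\ge0$ and $z>0$, then $\rho(W)=\lim_k\|W^kz\|^{1/k}$. Suppose that $\rho(W)$ is a simple and strictly dominant eigenvalue, with left and right eigenvectors $\ell,z\ge0$. Then $W^k/\rho(W)^k\to z\ell/(\ell z)$, so for $X\ge0$
\begin{equation}\label{tau}
\tau_W(X):=\frac{\ell Xz}{\ell z}=\lim_{k\to\infty}\frac{\rho(W^kX)}{\rho(W)^k}.
\end{equation}

A double splitting $A=P-R+S$ is \emph{proper} if $P$ and $A$ have the same range and null space. Throughout, we assume that it is proper and that
\begin{equation}\label{standing}
B:=P^\dag R\ge0,\qquad C:=-P^\dag S\ge0,\qquad \mu:=\rho(B+C)<1.
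\end{equation}
We call this a \emph{convergent double proper weak splitting}. The last condition follows from the first two when $P^\dag\ge0$ and $A^\dag\ge0$ \cite{JMP}. It implies that \eqref{double} converges \cite[Lemma 2.2]{SH}.

\subsection{Balanced words}

The length of a word $W$ is $|W|$, and its reversal is $\widetilde W$. For a word in $G,H$, the \emph{slope} $\alpha_W$ is the proportion of letters $H$. A word is \emph{balanced} if the numbers of letters $H$ in any two factors of equal length differ by at most one. \emph{Standard pairs} are generated from $(G,H)$ by the rules $(U,V)\mapsto(U,UV)$ and $(U,V)\mapsto(VU,V)$. For irrational $\alpha\in(0,1)$, the \emph{Sturmian sequence} of slope $\alpha$ has $X_k=H$ if $\lfloor k\alpha\rfloor>\lfloor(k-1)\alpha\rfloor$, and $X_k=G$ otherwise.

\begin{theorem}[Chapter 2, \cite{Lot}]\label{words}
\leavevmode
\begin{enumerate}
\item[(i)] For a standard pair, $\alpha_V-\alpha_U=1/(|U||V|)$, and $UV$, $VU$ differ only in their last two letters.
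\item[(ii)] Each rational $\alpha\in(0,1)$ is the slope of $W_\alpha:=UV$ for exactly one standard pair. The periodic repetition of a word of slope $\alpha$ is balanced if and only if the word is a cyclic shift of a power of $W_\alpha$.
\item[(iii)] Each irrational $\alpha\in(0,1)$ lies in $(\alpha_U,\alpha_V)$ for a sequence of standard pairs with $|U|,|V|\to\infty$. For each such pair, every word $X_k\cdots X_1$ of the Sturmian sequence of slope $\alpha$ is a factor of a product of copies of $U$ and $V$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Reutenauer \cite{Reu}]\label{markoff}
A doubly infinite word in $G,H$ is balanced if and only if it has no factor $HX\,HG\,\widetilde XG$ or $GX\,GH\,\widetilde XH$, where $X$ is a possibly empty word.
\end{theorem}

\section{Main results}

\subsection{Formulation of general ADS schemes}

Given two stored approximations $(u,v)$, one solve with $P$ produces $w=P^\dag(Ru-Sv+b)$. The three steps of \cite{NMM} keep $(w,u)$, $(u,w)$ and $(w,v)$, respectively. Each fixes $(A^\dag b,A^\dag b)$, so we may study the error and take $w=Bu+Cv$. The iteration matrices are
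\[
T=\begin{pmatrix}B&C\\ I&0\end{pmatrix},\qquad
G=\begin{pmatrix}I&0\\ B&C\end{pmatrix},\qquad
H=\begin{pmatrix}B&C\\ 0&I\end{pmatrix}.
\]
For a column $z=(u,v)$, we have
\begin{equation}\label{TH}
Tz-Hz=(0,u-v).
\end{equation}

An \emph{ADS scheme} is a non-empty word $W$ in $T,G,H$, applied from right to left and repeated periodically. We use the same symbol for a word and its matrix. The convergence factor per solve and its infimum are
\[
r(W)=\rho(W)^{1/|W|},\qquad \lambda=\inf_W r(W).
\]
A scheme is \emph{optimal} if $r(W)=\lambda$. No infinite sequence of steps has a factor $\limsup_k\|X_k\cdots X_1\|^{1/k}$ below $\lambda$, because $\|W\|\ge\rho(W)$. Moreover, $\mu\le\lambda\le\rho(T)<1$, since $W(x,x)\ge\mu^{|W|}(x,x)$ for a Perron vector $x$ of $B+C$.

\begin{remark}\label{two}
Theorems 3.6 and 3.18 of \cite{NMM} assume $P_1^\dag R_1\ge P_2^\dag R_2$ and $P_2^\dag S_2\ge P_1^\dag S_1$. Then $T_1\ge T_2$, $G_1\ge G_2$ and $H_1\ge H_2$. Replacing every index $1$ by $2$ therefore cannot increase a spectral radius. So the infimum over all products of the six matrices is the number $\lambda$ of the second splitting.
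\end{remark}

\subsection{Comparison with the double iteration scheme}

The first result needs only \eqref{standing}. It shows that each of the two known schemes is matched or beaten by another of the same cost.

\begin{theorem}\label{general}
We have $r(T)\le r(HT)$ and $r(HG)\le r(TG)$. If $P^\dag(R+S)\ge0$, then $T$ is optimal.
\end{theorem}

\begin{proof}
Put $x=(I-B-C)^{-1}e>0$ and $z=(x,x)$. As $Tz\le z$, the vectors $T^kz$ decrease, so each has $u\le v$. By \eqref{TH} and induction, $(HT)^kz\ge T^{2k}z$.

The conditions $w\le u$, $w\le v$ hold at $z$ and are preserved by $G$ and $H$. Hence each vector $G(HG)^kz$ has $v\le u$, and \eqref{TH} gives $(TG)^kz\ge(HG)^kz$. The two comparisons follow.

Now let $B\ge C$ and $t=\rho(T)$. We may assume $t>0$. A Perron vector of $T$ has the form $z_1=(tp,p)$, where $p\ge0$, $p\ne0$ and $tBp+Cp=t^2p$. Put $z_2=(p,tp)$. Then
\[
Bp+tCp=t^2p+(1-t)(B-C)p\ge t^2p.
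\]
So any step applied to $z_1$ or $z_2$ yields one block that is at least $t^2p$ and another that is at least $tp$. The result is thus at least $tz_1$ or at least $tz_2$. Consequently $\|W^kz_1\|\ge t^{k|W|}\|p\|$, and $r(W)\ge t$ for every $W$.
\end{proof}

\subsection{Reduction to matrices of order two}

Let $\beta,\gamma>0$. We say that the splitting has \emph{type} $(\beta,\gamma)$ in either of the following cases.
\begin{itemize}
\item It is \emph{proportional}: $R=\theta(P-A)$ and $S=-(1-\theta)(P-A)$ with $0<\theta<1$, and $\beta=\theta\mu$, $\gamma=(1-\theta)\mu$.
\item There is $x>0$ with $Bx=\beta x$ and $Cx=\gamma x$.
\end{itemize}
The splittings in Examples 3.2 and 4.2 of \cite{NMM} are proportional. In both cases $\beta+\gamma=\mu$. We put $\eps=1-\mu$.

\begin{lemma}
For a splitting of type $(\beta,\gamma)$, the factors of all schemes and of all infinite sequences of steps are unchanged when $B,C$ are replaced by the scalars $\beta,\gamma$.
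\end{lemma}

\begin{proof}
Let $W_0$ be the $2\times2$ matrix of a word $W$. There is $p\ge0$, $p\ne0$, with $Bp=\beta p$ and $Cp=\gamma p$, so $W(e\otimes p)=(W_0e)\otimes p$. For each $a>1$ there is $x>0$ with $Bx\le a\beta x$ and $Cx\le a\gamma x$; in the proportional case take $x=(a\mu I-B-C)^{-1}e$. Then $W(e\otimes x)\le a^{|W|}(W_0e)\otimes x$. Thus $\|W_0\|\le\|W\|\le c_aa^{|W|}\|W_0\|$, with $c_a$ independent of $W$. Take roots and let $a\to1$.
\end{proof}

From now on the splitting has type $(\beta,\gamma)$, the matrices have order two, and $w=\beta u+\gamma v$. By Theorem \ref{general}, $T$ is optimal if $\beta\ge\gamma$. Put $Z=TH$, a word of length two, and
\[
\K=\{(u,v):w<u,\ w<v\},\qquad
K=\begin{pmatrix}\beta(1-\beta)&-\beta\gamma\\-\beta\gamma&\gamma(1-\gamma)\end{pmatrix}.
\]
The open cone $\K$ contains $e$, and its edges are spanned by the positive vectors $(1-\gamma,\beta)$ and $(\gamma,1-\beta)$. Let $\K^+$ and $\K^-$ be its parts with $u\le v$ and $u>v$. With $d_1=u-w$ and $d_2=v-w$, we have $Kz=(\beta d_1,\gamma d_2)$. Also $\det K=\beta\gamma\eps$.

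\begin{lemma}\label{cone}
\leavevmode
\begin{enumerate}
\item[(i)] $G\K\subset\K^-$, $H\K\subset\K^+$ and $T\K^+\subset\K^+$.
\item[(ii)] $T^2z-HGz=((\gamma-\beta)d_1,0)$.
\item[(iii)] The matrices $KG$, $KH$ and $KZ$ are symmetric.
\item[(iv)] A word in $G,H,Z$ that is not a power of $G$ or of $H$ is a positive matrix with Perron vector in $\K$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the coordinates $(d_1,d_2)$,
\begin{equation}\label{dcoord}
G:(d_1,d_2)\mapsto(d_1+\gamma d_2,\gamma d_2),\qquad
H:(d_1,d_2)\mapsto(\beta d_1,d_2+\beta d_1).
\end{equation}
On $\K^+$ we also have $\beta w+\gamma u<w<u$. This gives (i). Parts (ii) and (iii) are direct computations; the off-diagonal entries in (iii) are $-\beta\gamma^2$, $-\beta^2\gamma$ and $\beta\gamma(1-\gamma-\beta^2)$. Finally, $GH$, $HG$ and $Z$ are positive and map both edges of $\K$ into $\K$, which gives (iv).
\end{proof}

\subsection{Schemes without the step $T$}

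For a standard pair, put
\[
\Delta(U,V)=|U|\log\rho(V)-|V|\log\rho(U).
\]
The next result is the minimizing analogue, for our pair, of results in \cite{JS,MS}.

\begin{theorem}\label{sturm}
For a splitting of type $(\beta,\gamma)$, there is a continuous, strictly convex function $f$ on $[0,1]$, with $f(0)=f(1)=0$, having the following properties.
\begin{enumerate}
\item[(i)] A word $W$ in $G,H$ of slope $\alpha\in(0,1)$ satisfies $\log r(W)\ge f(\alpha)$. Equality holds exactly for the cyclic shifts of the powers of $W_\alpha$.
\item[(ii)] If $(U,V)$ is a standard pair and $W=UV$, then
\begin{equation}\label{deriv}
\begin{aligned}
f'(\alpha_W-)&=|U|\log\rho(W)-|W|\log\tau_W(U),\\
f'(\alpha_W+)&=|W|\log\tau_W(V)-|V|\log\rho(W),
\end{aligned}
\end{equation}
and $f'(\alpha_W-)<f'(\alpha_W+)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $J:=HG-GH=\Omega K$, where $\Omega=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For a word $X$ in $G,H$, Lemma \ref{cone}(iii) gives $K\widetilde X=X^tK$. Hence $XJ\widetilde X=X\Omega X^tK=(\det X)J$, with $\det X>0$. By \eqref{dcoord}, for $z\in\K$,
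\[
HJGz=(\beta\gamma d_1,\ \beta(d_1+\gamma d_2))>0,\qquad
-GJHz=(\gamma(d_2+\beta d_1),\ \beta\gamma d_2)>0.
\]
Thus interchanging the two central letters of either factor in Theorem \ref{markoff} strictly decreases the image of every $z\in\K$.

Suppose that the repetition of $W$ is not balanced. Then it contains such a factor, say $HXHG\widetilde XG$; the other case is symmetric. Let $HGY$ be the cyclic shift of $W$ that starts at the central letters. Reading away from these letters, we see $YHG\cdots$ on the right and $\widetilde YGH\cdots$ on the left. The first disagreement has $G$ on the right, so $Y\ne\widetilde Y$, and therefore $Y=\widetilde XGY'HX$ for some $Y'$. So, after a cyclic shift, $W$ itself contains the factor. Let $W'$ be obtained by the interchange, and let $z\in\K$ be its Perron vector. Then $Wz>W'z=\rho(W')z$, whence $\rho(W)>\rho(W')$. There are finitely many words of given length and slope. So Theorem \ref{words}(ii) proves (i) with $f(\alpha):=\log r(W_\alpha)$.

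Put $f(0)=f(1)=0$, in agreement with $\rho(G)=\rho(H)=1$. Take minimizing words $W_1,W_2$ of two rational slopes, apply (i) to $W_1^{ik}W_2^{jk}$, and let $k\to\infty$ in the bound $\rho(W_1^{ik}W_2^{jk})\le\|W_1^{ik}\|\|W_2^{jk}\|$. This shows that $f$ is convex on the rationals. Convexity and the diagonal entries of $W_\alpha$ give
\begin{equation}\label{diag}
\max\{\alpha\log\beta,\ (1-\alpha)\log\gamma\}\le f(\alpha)\le0.
\end{equation}
Hence $f$ extends to a continuous convex function on $[0,1]$.

(ii) By Theorem \ref{words}(i), $\Delta(U,V)$ is the slope of the chord of $f$ over $[\alpha_U,\alpha_V]$. The pairs $(U,U^kV)$ and $(V^kU,V)$ are standard. Letting $k\to\infty$ and using \eqref{tau}, we get
\begin{equation}\label{ends}
\begin{aligned}
f'(\alpha_U+)&=|U|\log\tau_U(V)-|V|\log\rho(U),\\
f'(\alpha_V-)&=|U|\log\rho(V)-|V|\log\tau_V(U).
\end{aligned}
\end{equation}
Applied to $(U,UV)$ and $(VU,V)$, this gives \eqref{deriv}, since $\tau_{VU}(V)=\tau_{UV}(V)$ by \eqref{tau}.

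Choose a basis in which $W=\operatorname{diag}(\rho,\rho')$, with $\rho>\rho'>0$, and write $U=(u_{ij})$. Then $\tau_W(U)=u_{11}$ and $\tau_W(V)=\rho u_{22}/\det U$. Starting from $\det J=\eps\beta\gamma$, induction over standard pairs gives $\det(UV-VU)=\eps\det W$. Therefore
\[
(\rho-\rho')^2u_{12}u_{21}=\det(UW-WU)=\eps\det U\det W,
\]
and
\[
f'(\alpha_W+)-f'(\alpha_W-)=|W|\log\frac{u_{11}u_{22}}{\det U}
=|W|\log\Big(1+\frac{\eps\det W}{(\rho-\rho')^2}\Big)>0.
\]
So $f$ has a corner at every rational in $(0,1)$, and is strictly convex.
\end{proof}

Let $\alpha^*\in(0,1)$ be the unique minimum point of $f$, and put $\lambda_0=\exp f(\alpha^*)$. Then $\lambda_0$ is the infimum of $r$ over the schemes without $T$. By \eqref{deriv}, for a standard pair and $W=UV$,
\begin{equation}\label{test}
\alpha^*=\alpha_W\iff \tau_W(U)\ge r(W)^{|U|}\ \text{ and }\ \tau_W(V)\ge r(W)^{|V|}.
\end{equation}
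If the first inequality fails, then $\alpha^*<\alpha_W$; if the second fails, then $\alpha^*>\alpha_W$. So $\alpha^*$ is located by descending through the standard pairs.

If $\alpha^*$ is irrational, no scheme without $T$ has factor $\lambda_0$, but the Sturmian sequence of slope $\alpha^*$ does. Indeed, Lemma \ref{cone}(iv) gives $\|U\|\le c\rho(U)$ and $\|V\|\le c\rho(V)$ with a fixed $c$. Hence $\|U\|^{1/|U|}$ and $\|V\|^{1/|V|}$ tend to $\lambda_0$ along the pairs in Theorem \ref{words}(iii).

\subsection{Schemes with the step $T$}

For a possibly empty word $U$ in $G,H$, we call
\[
N_U=\widetilde U\,TH\,U\,TH=\widetilde UZUZ
\]
a \emph{mirror scheme}. The main theorem says that no other use of $T$ has to be considered.

\begin{theorem}\label{main}
Let the splitting have type $(\beta,\gamma)$ with $\beta<\gamma$. Then exactly one of the following holds.
\begin{enumerate}
\item[(a)] $\lambda=\lambda_0$, the number $\alpha^*$ is rational, and $W_{\alpha^*}$ is optimal.
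\item[(b)] $\lambda=\lambda_0$, the number $\alpha^*$ is irrational, and the Sturmian sequence of slope $\alpha^*$ has factor $\lambda$.
\item[(c)] $\lambda<\lambda_0$, and a mirror scheme is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
We have to show that $\lambda<\lambda_0$ forces a mirror scheme to be optimal. Put $\lambda_1=\min\{\lambda_0,\inf_Ur(N_U)\}$, so that $\lambda\le\lambda_1$.

\emph{Step 1. For every word $W$ there is a word $W'$ in $G,H,Z$ with $|W'|=|W|$ and $W'e\le We$.}
Take the rightmost $T$ that does not have an $H$ immediately to its right. The letters to its right form a word in $G,H,Z$, so they keep $e$ inside $\K$. If this $T$ acts on $e$ or directly after a $G$, replace it by $H$. If it acts directly after a $T$, replace $TT$ by $HG$. By \eqref{TH} and Lemma \ref{cone}, $We$ does not increase. The number of letters $T$ decreases, so the process terminates.

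\emph{Step 2. A reflection inequality.}
By Lemma \ref{cone}(iii), $[z,z']=z^tKZz'$ is a symmetric bilinear form. It is non-degenerate and indefinite, because $\det Z=-\beta\gamma$. For non-zero $z\in\overline\K$ we have $Kz\ge0$, $Kz\ne0$ and $Zz>0$, so $[z,z]>0$. By compactness, $[z,z]$ lies between two positive multiples of $\|z\|^2$ on $\K$.

Again by Lemma \ref{cone}(iii), $[UZz,UZz']=[z,N_Uz']$. Hence $N_U$ is self-adjoint for this form. Let $p\in\K$ be its Perron vector, and let $p'$ be an eigenvector for its other eigenvalue $\rho'<\rho(N_U)$. Then $[p,p']=0$ and $[p,p]>0$, so $[p',p']<0$. For $z=ap+a'p'$, it follows that
\begin{equation}\label{reflect}
[UZz,UZz]-\rho(N_U)[z,z]=(\rho'-\rho(N_U))\,a'^2\,[p',p']\ge0.
\end{equation}

\emph{Step 3. We have $\lambda=\lambda_1$.}
Write $W'=U_kZ\cdots U_1ZU_0$, where the $U_i$ are words in $G,H$. We have $\rho(N_{U_i})\ge\lambda_1^{2|U_iZ|}$ and $\|U_0e\|\ge\lambda_0^{|U_0|}$. Applying \eqref{reflect} $k$ times gives $\|We\|\ge\|W'e\|\ge c\lambda_1^{|W|}$, with $c>0$ independent of $W$. Applying this to the powers of $W$ gives $r(W)\ge\lambda_1$.

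\emph{Step 4. The infimum is attained.}
All entries of $Z$ are at least $\beta^2$. Hence
\[
\rho(N_U)\ge\beta^4(e^tUe)(e^t\widetilde Ue)\ge\beta^4\lambda_0^{2|U|},
\]
so $\liminf_{|U|\to\infty}r(N_U)\ge\lambda_0$. If $\lambda<\lambda_0$, the infimum $\lambda=\inf_Ur(N_U)$ is therefore a minimum over finitely many words.
\end{proof}

\subsection{Explicit regions of optimality}

To decide between these cases, we first find what an occurrence of $T$ in an optimal scheme implies.

\begin{lemma}\label{local}
Let $\beta<\gamma$, and suppose that an optimal scheme contains $T$. Then there are $y,s$ such that, with $t=\beta+\gamma s$,
\begin{equation}\label{constraints}
0<y\le1,\qquad \frac2{1+\mu}<s\le1+\frac{\eps}{2\gamma},\qquad
\frac{t+y}{1+ys}\le\lambda\le\frac{\beta+\gamma t+yt}{t+y}.
\end{equation}
In particular, $\lambda\ge2\gamma/(1+\mu)$.
\end{lemma}

\begin{proof}
The scheme $W$ is a primitive matrix, so it has Perron vectors $\ell,z>0$. By \eqref{tau} and optimality, $\tau_W(X)\ge\lambda^{|X|}$ for every word $X$. Hence, whenever $W^k=Y_2YY_1$ and $Y'$ is any word,
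\begin{equation}\label{exchange}
\ell Y_2Y'Y_1z\ge\lambda^{|Y'|-|Y|}\,\ell Y_2YY_1z.
\end{equation}
Here $\ell Y_2>0$. So no replacement of equal length can lower one coordinate of the output without raising the other.

Follow the orbit of $z$ letter by letter; it is periodic up to positive factors. By \eqref{TH} and \eqref{exchange}, $T$ acts only on vectors with $u\le v$. For these, $(1-\beta)w\ge(1-\beta)\mu u>\gamma u$, which says that the image has $d_1>0$. The steps $G$ and $H$ preserve $d_1>0$ on positive vectors, so it holds on the whole orbit. Hence $T$ acts only on $\K^+$, and the orbit lies in $\K$ by Lemma \ref{cone}(i).

Fix an occurrence of $T$. The step before it is not $G$, by Lemma \ref{cone}(i), and not $T$, by Lemma \ref{cone}(ii) and \eqref{exchange}. So it is $H$. Normalize so that $T$ acts on $(1,s)$ and is followed by the row vector $\ell Y_2=(1,y)$. Then $s>1$, and the output is $(t,1)$ with $t<1$. We now make the following replacements.

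\emph{Replace $T$ by $G$.} This gives $t+y\le1+yt$, so $y\le1$.

\emph{Replace $TH$ by $HG$.} The input is $(u,s)$ with $\beta u+\gamma s=1$, and the new output is $(1+\gamma-\gamma s,1)$. Thus $t\le1+\gamma-\gamma s$, that is, $s\le1+\eps/(2\gamma)$. This bound is below $1/\mu$, so $\beta(u-s)=1-\mu s>0$. Hence $(u,s)\in\K^-$, and the step before $H$ is $G$.

\emph{Replace $THG$ by $HGH$.} The input is $(u,v)$ with $\beta u+\gamma v=s$. The new output is $(\beta s+\gamma a,a)$, where $a=\beta s+\gamma v=(1+\mu)s-1$. If $a\le1$, then $\beta s+\gamma a\le\beta s+\gamma<t$, contrary to \eqref{exchange}. So $s>2/(1+\mu)$.

\emph{Replace $T$ by the empty word, and by $HG$.} The outputs are $(1,s)$ and $(\beta+\gamma t,t)$. These give the two bounds on $\lambda$.

Finally, $\lambda\ge\min\{t,1/s\}\ge2\gamma/(1+\mu)$, because $2\gamma+\eps\le1+\mu$.
\end{proof}

The next theorem rules out $T$ when $\gamma$ exceeds $\beta$ by enough.

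\begin{theorem}\label{noT}
Let the splitting have type $(\beta,\gamma)$ with
\[
(\gamma-\beta)(3+2\gamma)>1,
\]
which holds in particular if $\gamma\ge(\sqrt5-1)/2$. Then $\lambda=\lambda_0$. If $\alpha^*$ is rational, the optimal schemes are exactly the cyclic shifts of the powers of $W_{\alpha^*}$. If $\alpha^*$ is irrational, there is no optimal scheme.
\end{theorem}

\begin{proof}
The particular case follows from $\gamma-\beta>2\gamma-1$. By Theorems \ref{sturm} and \ref{main}, it suffices to show that no optimal scheme contains $T$. Suppose that one does. Then \eqref{constraints} gives $Q(y)\le0$, where
\[
Q(y)=(t+y)^2-(1+ys)(\beta+\gamma t+yt)=(1-st)\,y(y+t)+(1+sy)\,Q(0).
\]
Put $d=\gamma-\beta$, so that $d>1/5$, and put $\delta=\gamma\eps/(1+\mu)$. The lower bound on $s$ says that $t>\mu+\delta$. Therefore
\[
Q(0)=t(t-\gamma)-\beta>\delta(\mu+\beta)-\beta\eps
=\frac{\eps}{1+\mu}\big((\beta-d)^2+\beta(5d-1)\big)>0.
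\]
Next, $Q(1)$ is a quadratic in $s$ with leading coefficient $-\gamma$. Its values at $s=1$ and $s=1+\eps/(2\gamma)$ are
\[
\eps^2+2\gamma\eps\qquad\text{and}\qquad\frac{\eps}{4\gamma}\big(d(3+2\gamma)-1\big).
\]
Both are positive, so $Q(1)>0$. If $st\le1$, the second expression for $Q$ shows that $Q(y)>0$. If $st>1$, then $Q$ is concave in $y$ and positive at $0$ and $1$, so again $Q(y)>0$. This is a contradiction.
\end{proof}

For nearer values of $\beta$ and $\gamma$, the answer is a product of two steps that is neither TG-ADS nor HT-ADS.

\begin{theorem}\label{HG}
Let the splitting have type $(\beta,\gamma)$ with $\beta<\gamma$. Put $\sigma=r(HG)$, so that $\sigma^2$ is the larger root of $x^2-(\beta+\gamma+\beta\gamma)x+\beta\gamma$. Then $HG$ is optimal if and only if $\gamma^2+\gamma\sigma\le\sigma^3$.
\end{theorem}

\begin{proof}
The Perron vectors of $HG=\left(\begin{smallmatrix}\beta+\beta\gamma&\gamma^2\\ \beta&\gamma\end{smallmatrix}\right)$ are
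\[
\ell=(1,y),\quad z=(1,s),\qquad y=\frac{\gamma^2}{\sigma^2-\gamma},\quad s=\frac{\beta}{\sigma^2-\gamma}.
\]
We have $\sigma<1$, as $f(1/2)<0$. The equations $\beta+\gamma s=\sigma^2s$ and $\beta+\gamma\sigma^2s=\sigma^2$ give $\gamma-\beta=\sigma\big(\gamma\sigma s-\beta/(\sigma s)\big)$. This forces $\sigma s>1$. Moreover,
\begin{equation}\label{insertT}
\ell Tz-\sigma\ell z=(\sigma s-1)(\sigma-y).
\end{equation}
The stated condition is $y\le\sigma$, which is therefore equivalent to $\tau_{HG}(T)\ge\sigma$. It is necessary by \eqref{tau}.

Conversely, let $y\le\sigma$. Put $\ell'=\sigma^{-1}\ell T$ and $\Phi(x)=\min\{\ell x,\ell'x\}$. We prove three inequalities.

(1) \emph{$\Phi(HGx)\ge\sigma^2\Phi(x)$ for $x>0$.} Let $\rho'\in(0,\sigma^2)$ be the other eigenvalue of $HG$, and put $a=\ell'z/\ell z\ge1$. Since $(\ell'-a\ell)z=0$, we have $\ell'HG=(\sigma^2-\rho')a\ell+\rho'\ell'$. Also $\ell HG=\sigma^2\ell$.

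(2) \emph{$\Phi(Tx)\ge\sigma\Phi(x)$ for $x\in\K^+$.} We have $\ell Tx=\sigma\ell'x$. By Lemma \ref{cone}(ii), $\ell'Tx\ge\sigma^{-1}\ell HGx=\sigma\ell x$.

(3) \emph{$\Phi(G^kx)\ge\sigma^k\Phi(x)$ for $x\in\K^+$ and $k\ge0$.} As $y<1$, we have $\ell Gx'\ge\ell Tx'$ for all $x'\in\K$. In particular $\ell Gx\ge\sigma\ell'x$. For $k\ge1$ we have $G^kx\in\K^-$, so \eqref{TH} gives
\[
\ell G^{k+1}x\ge\ell TG^kx=\sigma\ell'G^kx\ge\ell HG^kx=\sigma^2\ell G^{k-1}x.
\]
The claim follows by induction.

Now apply a word $W$ to $e$, from right to left. Replace $T$ by $H$ whenever it would act on $\K^-$, and $H$ by $T$ whenever it would act on $\K^+$. By \eqref{TH}, $We$ does not increase. The new word has the form $G^kY_j\cdots Y_1$, where each $Y_i$ is $T$ or $HG^h$ with $h\ge1$, and each of these blocks acts on $\K^+$. By (1)--(3), $\Phi(We)\ge\sigma^{|W|}\Phi(e)$. Taking powers of $W$, we obtain $r(W)\ge\sigma$.
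\end{proof}

\begin{remark}
Consider a proportional splitting with $\theta<1/2$. Since $\sigma\ge\mu$, the scheme $HG$ is optimal once $\mu\ge(1-\theta)(2-\theta)$. Theorem \ref{noT} applies once $(1-\theta)\mu\ge(\sqrt5-1)/2$. So the optimum is identified for every $\theta\ne(3-\sqrt5)/2$, provided that $\mu$ is close enough to $1$.
\end{remark}

Between the two regions, mirror schemes cannot be dispensed with.

\begin{corollary}\label{mirror}
For proportional splittings and every $\mu\in(0,1)$, case (c) of Theorem \ref{main} holds on an open interval of values of $\theta$. The constant $(\sqrt5-1)/2$ in Theorem \ref{noT} cannot be lowered.
\end{corollary}

\begin{proof}
In the notation of the last proof,
\[
\ell Gz-\sigma\ell z=(1-\sigma)(1-\sigma sy),\qquad
\ell Hz-\sigma\ell z=\sigma(\sigma s-1)+ys(1-\sigma)>0.
\]
By \eqref{tau}, $\tau_{GH}$ and $\tau_{HG}$ agree at $G$ and at $H$. Hence \eqref{test} and Theorem \ref{HG} give $\lambda<\sigma=\lambda_0$ whenever $\sigma<y<1/(\sigma s)$. This range is not empty, because $z\in\K$ gives $\sigma^2s=\beta+\gamma s<1$.

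At $\theta=1/2$ we have $HG=T^2$, so $\sigma^2=\gamma\sigma+\gamma$ and $y=\gamma/\sigma<\sigma$. As $\theta\to0$, we have $y\to\infty$, while $1/(\sigma s)<1$. By continuity, $y$ lies in the range on an open interval of $\theta$. There $\mu\le\sigma<y<1$ and $\gamma^2=y(\sigma^2-\gamma)$. So $\gamma\to(\sqrt5-1)/2$ as $\mu\to1$.
\end{proof}

\subsection{Existence of an optimal scheme}

We now fix $A$ and $P$ and vary $\theta$. The next statement resembles \cite[Theorem 2.3]{MS}, where the parameter only rescales one matrix and so adds a linear function to $f$. Here it changes the shape of $f$, and we use analyticity in $\theta$ in place of monotonicity.

\begin{theorem}\label{exist}
Consider the proportional splittings with fixed $A$, $P$ and $\mu\in(0,1)$. Let $E$ be the set of $\theta\in(0,1)$ for which no ADS scheme is optimal.
\begin{enumerate}
\item[(i)] $E$ is uncountable. For every sufficiently small rational $\alpha>0$, there is an open interval of $\theta$ on which $W_\alpha$ is the only optimal scheme, up to powers and cyclic shifts.
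\item[(ii)] $E$ has Hausdorff dimension zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The values of $f$ at rationals are continuous in $\theta$. Given rationals $a<\alpha^*<a'$, some rational $a''$ between them has $f(a'')<\min\{f(a),f(a')\}$, and this persists for nearby $\theta$. By convexity, $\alpha^*$ is continuous in $\theta$.

Let $\theta\to0$. For each $k$ we have $\mu\le\lambda_0\le r(HG^k)\to\mu^{k/(k+1)}$, so $\lambda_0\to\mu$. By \eqref{diag}, $\lambda_0\ge\gamma^{1-\alpha^*}$, so $\alpha^*\to0$. On the other hand, $2\gamma/(1+\mu)\to2\mu/(1+\mu)>\mu$. By Lemma \ref{local}, there is $\theta_1>0$ such that no optimal scheme contains $T$ for $\theta\le\theta_1$. The conclusions of Theorem \ref{noT} thus hold on $(0,\theta_1]$.

On this interval $\alpha^*$ takes every value in $(0,\alpha^*(\theta_1))$, and each irrational value gives a point of $E$. For a rational value $\alpha$, both derivatives in \eqref{deriv} are continuous in $\theta$. Their sum is negative at $\theta_1$ and positive near $0$. At a zero of the sum we have $f'(\alpha-)<0<f'(\alpha+)$, so $\alpha^*=\alpha$ in a neighbourhood of that zero.

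(ii) By Theorems \ref{general} and \ref{main}, every $\theta\in E$ is less than $1/2$ and has irrational $\alpha^*$. It suffices to treat $E\cap\Theta$, where $\Theta=[\theta_0,1/2]$ with $\theta_0>0$. Below, $c$ denotes positive constants depending only on $\mu$ and $\theta_0$. Let $(U,V)\ne(G,H)$ be a standard pair, and put $q=|UV|$.

\emph{Step 1. If $\alpha_U<\alpha^*<\alpha_V$, then $\Delta(U,V)$ is exponentially small.}
In the coordinate $\xi=\log(v/u)$, the steps $G$ and $H$ act as
\[
g(\xi)=\log(\beta+\gamma\exp\xi),\qquad h(\xi)=\xi-g(\xi).
\]
Take a compact interval $L$ containing their fixed points for all $\theta\in\Theta$. On $L$ both derivatives lie in $(0,\omega]$ for some $\omega<1$, so both maps send $L$ into itself. Let $\xi_U,\xi_V\in L$ be the fixed points of $U,V$. Theorem \ref{words}(i) gives $|UV\xi_V-VU\xi_V|\le c\omega^q$. In other words, $V$ moves the point $U\xi_V$ by at most $c\omega^q$. Since $V$ and $U$ are contractions, we obtain first $|U\xi_V-\xi_V|\le c\omega^q$ and then $\eta:=|\xi_U-\xi_V|\le c\omega^q$.

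The Perron vectors $(1,\exp\xi_U)$ and $(1,\exp\xi_V)$ agree entrywise up to a factor $\exp(\pm\eta)$. By the definition of $\tau$,
\[
|\log\tau_U(V)-\log\rho(V)|\le2\eta,\qquad|\log\tau_V(U)-\log\rho(U)|\le2\eta.
\]
So both derivatives in \eqref{ends} are within $2q\eta$ of $\Delta(U,V)$. If $\alpha_U<\alpha^*<\alpha_V$, they have opposite signs, and hence
\begin{equation}\label{small}
|\Delta(U,V)|\le cq\omega^q.
\end{equation}

\emph{Step 2. Analytic continuation.}
Let $L'$ be the set of complex numbers within a small fixed distance of $L$. For $\theta\in\Theta$, the maps $g,h$ contract $L'$ uniformly into its interior. The same is then true for all $\theta$ in a thin open rectangle $D\supset\Theta$. The fixed point of any word $X$ in $G,H$ is a uniform limit of iterates, so it is holomorphic on $D$. For real $\theta$, the number $\log\rho(X)$ is the sum of $g$ over the points of this periodic orbit at which $H$ acts. Hence $\Delta(U,V)$ extends to a holomorphic function $F$ on $D$ with $|F|\le cq^2$.

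At $\theta=1/2$, interchanging $u$ and $v$ interchanges $G$ and $H$. So $f(\alpha)=f(1-\alpha)$, and the corner at $1/2$ gives $\delta:=f'(\frac12+)>0$. Since $[\alpha_U,\alpha_V]$ lies on one side of $1/2$, we have $|F(1/2)|\ge\delta$.

\emph{Step 3. Covering.}
Map $D$ conformally onto the unit disc, sending $1/2$ to $0$. Fix a smaller concentric open disc containing the image of $\Theta$. By Jensen's formula, $F$ has at most $c\log q$ zeros $\theta_j$ there, counted with multiplicity. Divide $F$ by the corresponding Blaschke product of the smaller disc. The quotient $F_1$ has no zeros in that disc, and satisfies $|F_1|\le cq^2$ and $|F_1(1/2)|\ge\delta$. Harnack's inequality for $\log(cq^2/|F_1|)$ now gives
\[
|F(\theta)|\ge q^{-c}\prod_j|\theta-\theta_j|\qquad(\theta\in\Theta).
\]
For large $q$, the set where \eqref{small} holds is therefore covered by at most $c\log q$ intervals of length $2\omega^{q/(c\log q)}$.

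There are fewer than $q$ standard pairs with $|UV|=q$. By Theorem \ref{words}(iii), each point of $E\cap\Theta$ satisfies \eqref{small} for arbitrarily large $q$. The series $\sum_q q(\log q)\,\omega^{aq/(c\log q)}$ converges for every $a>0$, so $E\cap\Theta$ has dimension zero.
\end{proof}

Theorem \ref{exist}(i) and Corollary \ref{mirror} show that all three cases of Theorem \ref{main} occur. In the non-singular setting we obtain the following.

\begin{corollary}
Let $A=P-N$ be a weak regular splitting of a monotone matrix, with $\rho(P^{-1}N)>0$. The double splitting with $R=\theta N$ and $S=-(1-\theta)N$ has an optimal ADS scheme for almost every $\theta\in(0,1)$. For uncountably many $\theta$, every ADS scheme is beaten by another one.
\end{corollary}

\section{Numerical results}

The values below are rounded spectral quantities of $2\times2$ matrices, not timings. They hold for every splitting of the stated type, whatever the size of $A$.

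\begin{example}
Table \ref{tab} compares the factors per solve for $\mu=0.9$. The first row follows from Theorem \ref{general}, the second from Theorem \ref{HG}, and the others from Theorem \ref{noT} and \eqref{test}. For instance, in the third row $U=GHG$, $V=GH$ and $W=UV$ give
\[
\tau_W(U)=0.8149>0.8131=r(W)^3,\qquad \tau_W(V)=0.8729>0.8712=r(W)^2.
\]
In the last row, the optimal scheme asymptotically needs about two thirds of the solves needed by TG-ADS or HT-ADS.
\end{example}

\begin{table}[ht]
\centering
\caption{Convergence factors per solve for $\mu=0.9$}\label{tab}
\begin{tabular}{cccccc}
\hline
$(\beta,\gamma)$&$r(T)$&$r(TG)$&$r(HT)$&Optimal scheme&$\lambda$\\
\hline
$(0.60,0.30)$&0.9245&0.9392&0.9314&$T$&0.9245\\
$(0.40,0.50)$&0.9348&0.9397&0.9412&$HG$&0.9328\\
$(0.30,0.60)$&0.9390&0.9414&0.9444&$HGHG^2$&0.9334\\
$(0.25,0.65)$&0.9409&0.9424&0.9456&$HG^2$&0.9323\\
$(0.05,0.85)$&0.9473&0.9474&0.9485&$HG^5$&0.9222\\
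\hline
\end{tabular}
\end{table}

\begin{example}
For $(\beta,\gamma)=(0.2,0.3)$ we have $\sigma=0.6447$, $y=0.7782$ and $1/(\sigma s)=0.8969$. By the proof of Corollary \ref{mirror}, $HG$ is the best scheme without $T$. The scheme $THGHG$ has factor $0.6441$, so it beats every word in $G$ and $H$. Its square is a cyclic shift of the mirror scheme $N_{GHG}$.
\end{example}

\section{Conclusions}

We have compared all orderings of the three ADS steps at equal cost. The findings are as follows.
\begin{itemize}
\item For one convergent double proper weak splitting, HT-ADS is never faster per solve than the double iteration scheme, and TG-ADS is never faster than $HG$. If $P^\dag(R+S)\ge0$, no ordering improves on the double iteration scheme.
\item For splittings of type $(\beta,\gamma)$ with $\beta<\gamma$, the best factor is attained by a balanced word, a Sturmian sequence or a mirror scheme. Theorems \ref{noT} and \ref{HG} identify it in two explicit regions.
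\item For proportional splittings with $0<\mu<1$, an optimal scheme fails to exist on an uncountable set of $\theta$ of Hausdorff dimension zero.
\end{itemize}
Optimality here is among products of $T$, $G$ and $H$; since $\lambda\ge\mu$, none of them beats the single splitting $A=P-(R-S)$. We have not determined the word $U$ of an optimal mirror scheme. The case $B\le C$ also remains open for splittings that are not of any type $(\beta,\gamma)$.

\end{document}
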